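# Near-Minimal Input Selection for Delay-Robust LTI Control of Left-Invertible Minimum-Phase Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— This paper considers how to choose few inputs so that one linear time-invariant (LTI) controller stabilizes a system in which each input $i$ has its own unknown constant delay in $[0,d_i]$. We treat left-invertible minimum-phase plants, which include all networks with state feedback and dedicated input nodes. For these plants, a finite-order controller exists, up to a factor of 26 in the delay bounds, exactly when the unstable modes can be distributed among inputs that control them without overloading any input. No genericity, diagonalizability or conditioning is assumed. The criterion is a submodular covering constraint. It yields a polynomial-time greedy algorithm whose selection tolerates delays up to $d_i/26$ and has at most $1+\mathrm{OPT}\ln N$ inputs, where OPT is the true minimum for the bounds $d_i$ and $N$ counts the unstable modes. The factor $\ln N$ is optimal to leading order unless P = NP. Without the minimum-phase assumption, feasibility is NP-hard to decide even with an exponential loss in the delay bounds.

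## I. INTRODUCTION

In a networked system, control signals reach the input nodes over communication links. The latency of each link is uncertain, and some links are much slower than others. A designer must choose few input nodes while making sure that some controller tolerates all of their delays.

Liu et al. [1] posed the problem of selecting a minimum-size input set under uncertainties and delays. They proposed requiring that certain modes lie in the controllability subspace, and analyzed a greedy algorithm through its submodularity ratio. Their bound compares the selection with the smallest set meeting that modal requirement, and its strength depends on the conditioning of the controllability matrix. It leaves open whether an efficient algorithm can compete with the smallest set for which a robust controller actually exists. For delays this is not a routine question, since the existence of such a controller is itself the multi-input delay margin problem.

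In this paper, we answer the question for independent constant delays on the selected channels, using exact delays and LTI controllers of any finite order. Two observations drive the analysis. First, an input with delay bound $d_i$ can only stabilize modes of modulus $O(1/d_i)$ whose real parts sum to $O(1/d_i)$, and coordination between inputs cannot evade these limits. Second, in a left-invertible minimum-phase plant, every distribution of modes among inputs that respects the controllability ranks can be realized with arbitrarily little interaction in the characteristic equation. The contributions are the following.

- We define a supermodular metric $F(S)$. For every plant, $F(S)=0$ is necessary for tolerating the delay bounds $d_i$. For left-invertible minimum-phase plants, $F(S)<1$ is sufficient for tolerating $d_i/26$ (Theorem 1).
- For these plants, we give a polynomial-time algorithm that selects at most $1+\mathrm{OPT}\ln N$ inputs and tolerates $d_i/26$ (Theorem 2). Unless P = NP, the leading term cannot be improved, whatever loss in delay is allowed (Proposition 1).
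- For plants with right half-plane zeros, we prove that even an exponential approximation of the tolerable delay is NP-hard (Theorem 3).

Section II discusses earlier work and Section III gives the model. Section IV proves the criterion and analyzes the algorithm. Section V treats other uncertainties and plants, including the output delays of [1]. Section VI gives an example, and Section VII closes with open questions.

## II. RELATED WORK

Minimal input selection for controllability admits a logarithmic approximation, and this order is optimal [2]. Gramian metrics are studied in [3], [4], and minimal reachability is hard to approximate [5]. Tolerance to actuator failures leads to set multicover problems [6], [7]. None of these formulations involves uncertain delays.

The delay margin has been studied for a fixed set of inputs. Middleton and Miller [8] bounded it in terms of an individual unstable pole or conjugate pair by replacing the delay with a rational all-pass function. Lemma 2 below is a multichannel version of their idea. Sufficient conditions based on small gain and analytic interpolation appear in [9], [10]. To our knowledge, these bounds do not determine the margin of a multi-input plant within a universal factor. The restriction to LTI control matters, since time-varying controllers can tolerate arbitrarily large constant delays [11].

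The sum of the unstable poles appears in Bode's integral [12] and in stabilization over communication channels. Qiu, Gu and Chen [13] use a triangular decomposition and diagonal scaling when channel capacities can be allocated freely. Chen, Wang and Qiu [14] treat fixed capacities when an encoder and a decoder can mix the channels. Here both the capacities and the actuators are fixed. We use frequency-dependent scalings, as in $\mu$-analysis [15], and study them through the relation between torus orbits and matroid polytopes [16].

The combinatorial steps adapt known methods to polymatroids: the rounding of Shmoys and Tardos [17], greedy submodular covering [18], and its use for machine activation in scheduling [19].

## III. LINEAR SYSTEM MODEL WITH UNCERTAIN DELAYS

Let $A\in\mathbb R^{n\times n}$, let $B\in\mathbb R^{n\times p}$ have columns $b_i$, and let $\Omega=\{1,\dots,p\}$. Selecting $S\subseteq\Omega$, with input matrix $B_S$, gives
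$$\dot x(t)=Ax(t)+\sum_{i\in S}b_iu_i(t-\tau_i),\qquad y(t)=Cx(t).\tag{1}$$
A controller is a real system $\dot\xi=A_K\xi+B_Ky$, $u=C_K\xi+D_Ky$ of any finite order. With $Z=\mathrm{diag}(z_i)_{i\in S}$, define
$$\chi(s,z)=\det\left(sI-\begin{bmatrix}A+B_SZD_KC&B_SZC_K\\B_KC&A_K\end{bmatrix}\right).$$
This polynomial is monic in $s$. It is affine in each $z_i$, because $z_i$ multiplies a matrix of rank at most one. The closed loop is exponentially stable if and only if $\chi(s,e^{-\tau s})\neq0$ for $\mathrm{Re}\,s\ge0$, where $e^{-\tau s}=(e^{-\tau_is})_i$.

*Definition 1:* Fix bounds $d_1,\dots,d_p>0$. The set $S$ is *$\gamma$-robust* if one controller stabilizes (1) for all $\tau\in\prod_{i\in S}[0,\gamma d_i]$. It is *robust* if it is 1-robust.

*Assumption 1 (Left-invertible and minimum phase):* The matrix $\begin{bmatrix}sI-A&-B\\C&0\end{bmatrix}$ has rank $n+p$ whenever $\mathrm{Re}\,s\ge0$.

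For $C=I$, this only requires the columns of $B$ to be independent, as they are when inputs act on distinct nodes. The assumption passes from $B$ to every $B_S$.

Let $\Lambda$ be the set of distinct eigenvalues of $A$ with $\mathrm{Re}\,\lambda\ge0$ and $\mathrm{Im}\,\lambda\ge0$. Let $n_\lambda$ be the algebraic multiplicity and $\Pi_\lambda$ the spectral projection. We assume $N=\sum_{\lambda\in\Lambda}n_\lambda\ge1$. The *size* of a mode is $\sigma_\lambda=\lambda$ if $\lambda$ is real, and $\sigma_\lambda=2\,\mathrm{Re}\,\lambda$ otherwise.

Let $\mathcal R(U)\subseteq\mathbb C^n$ be the controllability subspace of $(A,B_U)$, and set
$$r_\lambda(U)=\dim\Pi_\lambda\mathcal R(U).$$
As the dimension of a sum of subspaces, $r_\lambda$ is nondecreasing and submodular. If $z_i=0$ for $i\notin U$, the closed-loop matrix leaves the subspace $\{(x,\xi):x\in\mathcal R(U)\}$ invariant and acts as $A$ on the quotient. Hence
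$$z_i=0\ \ \forall i\notin U\quad\Longrightarrow\quad(s-\lambda)^{n_\lambda-r_\lambda(U)}\text{ divides }\chi(s,z).\tag{2}$$

We write $RH_\infty$ for the stable proper real rational matrices, $j=\sqrt{-1}$, and $m(U)=\sum_{i\in U}m_i$ for a vector $m$.

*Lemma 1 (Edmonds [20]):* Let $r,r'$ be nondecreasing submodular functions on subsets of $S$ that vanish at $\emptyset$. Define the polymatroid $P(r)=\{m\ge0:m(U)\le r(U)\ \forall U\}$.

(i) $\max_{m\in P(r)}v^Tm=\int_0^\infty r(\{i:v_i>t\})\,dt$. Every $m\in P(r)$ with $m(S)=r(S)$ is a convex combination of *greedy vectors*, whose entries are the increments of $r$ along an ordering of $S$.

(ii) $P(r+r')=P(r)+P(r')$. For $c\ge0$,
$$\max\{m(S):m\in P(r),\ m\le c\}=\min_{V\subseteq S}\,[r(S\setminus V)+c(V)].$$

(iii) If $r$ and $r'$ are integer valued, then $P(r)\cap P(r')$ has integer vertices.

## IV. PROPOSED INPUT SELECTION FRAMEWORK

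This section states the criterion, proves its necessity and its sufficiency, and then derives the algorithm.

### A. Problem Formulation

The exact problem is
$$\mathrm{OPT}=\min\{|S|:S\text{ is robust}\}.$$
Fix parameters $\alpha,\beta>0$. The inputs *eligible* for $\lambda$ are $E_\lambda=\{i:d_i|\lambda|\le\alpha\}$. An *assignment to $S$* is a family of numbers $m_{\lambda i}\ge0$, for $\lambda\in\Lambda$ and $i\in S$, such that
$$m_{\lambda i}=0\ \ (i\notin E_\lambda),\qquad\sum_{i\in U}m_{\lambda i}\le r_\lambda(U)\ \ (U\subseteq S),\tag{3}$$
$$\sum_{\lambda\in\Lambda}\sigma_\lambda m_{\lambda i}\le\beta/d_i\ \ (i\in S).\tag{4}$$
Our metric counts the modes that cannot be assigned:
$$F(S)=N-\max\Big\{\sum_{\lambda,i}m_{\lambda i}:m\text{ is an assignment to }S\Big\}.$$

*Theorem 1:*

(a) Let $\alpha>2\pi$ and $\beta\ge\frac{\pi^2}{3}(1-4\pi^2/\alpha^2)^{-1}$. For every plant, each robust set has $F(S)=0$.

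(b) Under Assumption 1, if $F(S)<1$, then $S$ is $\gamma$-robust whenever $\gamma\,(8\beta+(16+2\pi)\alpha)<\pi^2$.

(c) $F$ is nonincreasing and supermodular.

In particular, for $\alpha=8$ and $\beta=9$, under Assumption 1,
$$S\text{ robust}\ \Longrightarrow\ F(S)=0\ \Longrightarrow\ S\text{ is }\tfrac1{26}\text{-robust}.$$

Applied to scaled bounds $\gamma d_i$, the theorem determines the delay margin of every input set within a factor of 26.

### B. Necessity of the Input Selection Constraint

Throughout this subsection, $S$ is robust and $\chi$ belongs to a controller that shows this. For $\mathrm{Re}\,q>0$, let
$$\Theta_q(s)=\frac{1-s/q}{1+s/\bar q}.$$
Call $\theta_i$ *admissible* for input $i$ if $\theta_i(s)=e^{-\tau_is}$ with $0\le\tau_i\le d_i$, or if $\theta_i=\Theta_q$ with $|q|\ge R_i:=2\pi/d_i$.

*Lemma 2:* If every $\theta_i$ is admissible, then $\chi(s,\theta(s))\ne0$ for $\mathrm{Re}\,s\ge0$.

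*Proof:* For $\omega\neq0$, we have $\Theta_q(j\omega)=e^{-j\omega t}$ with $t=-2\arg(1-j\omega/q)/\omega$. Here $t>0$ because $\mathrm{Re}(1/q)>0$. Also $t\le2\pi/|q|\le d_i$, because $|\arg(1+\zeta)|\le\pi|\zeta|$. At each frequency, an admissible function therefore agrees with an allowed delay.

It follows that $\chi(s,\theta(\eta s))$ has no imaginary zeros for any $\eta\in[0,1]$. Its right half-plane zeros are uniformly bounded, since $\chi$ is monic and $|\theta_i|\le1$ there. There are none at $\eta=0$, so there are none at $\eta=1$ by the argument principle. ∎

*Lemma 3:* Let $\tau$ be the sum of two independent uniform variables on $[0,d/2]$, and let
$$c_d(\omega)=\sum_{k\ge1}\frac1k\left(\frac{\sin(k\omega d/4)}{k\omega d/4}\right)^2.$$
Then $\int_{\mathbb R}c_d=2\pi^3/(3d)$. For all $a,b\in\mathbb C$ and $\omega\ne0$,
$$\ln|a|\le\mathbb E\ln|a+be^{-j\omega\tau}|+c_d(\omega).$$

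*Proof:* The $k$th term integrates to $4\pi/(k^2d)$, which gives the integral. For the inequality, we may assume $a=1$. Put $z=e^{-j\omega\tau}$, so that $c_d(\omega)=\sum_k|\mathbb Ez^k|/k$. If $|b|<1$, expand $\ln(1+bz)$ in its power series. The case $|b|=1$ follows by the reverse Fatou lemma. If $|b|>1$, use $|1+bz|=|b|\,|1+z/\bar b|$. ∎

The next lemma averages Bode's integral over these random delays. It states that the inputs in $V$ must pay for every mode that the other inputs either do not control or are too slow to control.

*Lemma 4:* For every $\alpha>2\pi$ and $V\subseteq S$,
$$\Big(1-\frac{4\pi^2}{\alpha^2}\Big)\sum_{\lambda\in\Lambda}\sigma_\lambda\big[n_\lambda-r_\lambda((S\setminus V)\cap E_\lambda)\big]\le\frac{\pi^2}{3}\sum_{i\in V}\frac1{d_i}.\tag{5}$$

*Proof:* Give the inputs in $V$ independent delays $\tau_i$ as in Lemma 3. Label the other inputs $1,\dots,\ell$ so that $R_1\le\dots\le R_\ell$, and set $R_0=0$. Writing the variables of $V$ first, define
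$$w(s,z_1,\dots,z_\ell)=\mathbb E\ln\left|\frac{\chi(s,0,z_1,\dots,z_\ell)}{\chi(s,e^{-\tau s},z_1,\dots,z_\ell)}\right|.$$

Substitute admissible functions $z_i=\theta_i(s)$. By Lemma 2, the ratio is analytic on the closed right half-plane. It is bounded there uniformly in $\tau$, by compactness and because it tends uniformly to 1 at infinity. Applying Lemma 3 one variable at a time gives $w(j\omega,\theta(j\omega))\le\sum_{i\in V}c_{d_i}(\omega)$. The Poisson inequality and Fubini's theorem then give, for $\mathrm{Re}\,s>0$,
$$w(s,\theta(s))\le H(s):=\frac1\pi\int_{\mathbb R}\frac{\mathrm{Re}\,s}{|s-j\omega|^2}\sum_{i\in V}c_{d_i}(\omega)\,d\omega.\tag{6}$$

We now switch off inputs $1,\dots,\ell$ in turn, on the shrinking domains
$$G_k=\{s:\mathrm{Re}\,s>0,\ |s|>R_k\}.$$
The map $\phi_k(s)=s-R_k^2/s$ takes $G_k$ conformally onto the right half-plane.

Let $\lambda$ range over all distinct eigenvalues with $\mathrm{Re}\,\lambda>0$, including conjugates. The inputs outside $V$ that are ineligible for $\lambda$ form an initial segment $1,\dots,k(\lambda)$, and $R_{k(\lambda)}<2\pi|\lambda|/\alpha$. In particular $\lambda\in G_{k(\lambda)}$. Let $\delta_\lambda$ be the bracket in (5). The Green function of $G_{k(\lambda)}$ with pole $\lambda$ is
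$$g_\lambda(s)=\ln\left|\frac{\phi_{k(\lambda)}(s)+\overline{\phi_{k(\lambda)}(\lambda)}}{\phi_{k(\lambda)}(s)-\phi_{k(\lambda)}(\lambda)}\right|.$$

Put $w_k(s)=w(s,0,\dots,0,\theta_{k+1}(s),\dots,\theta_\ell(s))$. We claim that for $0\le k\le\ell$ and all admissible $\theta_{k+1},\dots,\theta_\ell$,
$$w_k-H+\sum_{k(\lambda)\le k}\delta_\lambda g_\lambda\le0\tag{7}$$
on $G_k$, away from the eigenvalues.

First, (7) holds with the sum restricted to $k(\lambda)<k$. For $k=0$, this is (6). For $k\ge1$ and a given point $s_0\in G_k$, the function $\Theta_{s_0}$ is admissible for inputs $1,\dots,k$ and vanishes at $s_0$. So we may apply the claim for $k-1$ with $\theta_k=\Theta_{s_0}$ and evaluate at $s_0$.

Using $\Theta_{s_0}$ for all of the inputs $1,\dots,k$ in Lemma 2 shows that the denominator in $w_k$ has no zeros in $G_k$. Thus $w_k$ is subharmonic there.

The left side of (7) is therefore subharmonic away from the eigenvalues, and it is at most $\sum_{k(\lambda)=k}\delta_\lambda g_\lambda$. This bounds it above near each eigenvalue with $k(\lambda)\ne k$. When $k(\lambda)=k$, it is bounded above near $\lambda$ because the numerator in $w_k$ vanishes to order at least $\delta_\lambda$, by (2). All the singularities are thus removable. The majorant tends to zero on $\partial G_k$ and at infinity, so the maximum principle proves (7).

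Finally, take $k=\ell$ and let $s=t\to+\infty$. We have
$$\chi(t,e^{-\tau t},0)/\chi(t,0,0)=1+O\Big(t^{-1}\sum_{i\in V}e^{-\tau_it}\Big).$$
Since $\tau_i>0$ almost surely, $tw_\ell(t)\to0$. Moreover,
$$tH(t)\le\frac{2\pi^2}{3}\sum_{i\in V}\frac1{d_i},\qquad tg_\lambda(t)\to2\,\mathrm{Re}\,\lambda\,\Big(1-\frac{R_{k(\lambda)}^2}{|\lambda|^2}\Big).$$
Multiplying (7) by $t$ and passing to the limit gives (5). ∎

*Proof of Theorem 1(a):* Apply Lemma 1(ii) to $r(U)=\sum_\lambda\sigma_\lambda r_\lambda(U\cap E_\lambda)$ and $c_i=\beta/d_i$. By (5), some vector of $P(r)$ is bounded by $c$ and has total at least $\sum_\lambda\sigma_\lambda n_\lambda$. Write it as $\sum_\lambda\sigma_\lambda m_\lambda$, with each $m_\lambda$ satisfying (3). Since $m_\lambda(S)\le n_\lambda$, equality holds whenever $\sigma_\lambda>0$.

An imaginary eigenvalue $\lambda$ uses no capacity, so it suffices to show that $r_\lambda(S\cap E_\lambda)=n_\lambda$. Let $f(v)$ be $\chi(\lambda,z)$ with $z_i=v$ on $S\setminus E_\lambda$ and $z_i=1$ elsewhere. Then $f(1)\neq0$, and by (2) we need only $f(0)\ne0$.

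This is immediate if $S\subseteq E_\lambda$. Otherwise $\lambda\neq0$, and $\Theta_{\lambda+\eta}$ is admissible on $S\setminus E_\lambda$ for all $\eta>0$. As $\eta\downarrow0$,
$$\Theta_{\lambda+\eta}(\lambda+\eta\zeta)\to\frac{\zeta-1}{\zeta+1}.$$
By Lemma 2, $f\big(\frac{\zeta-1}{\zeta+1}\big)$ is a locally uniform limit of zero-free functions on $\mathrm{Re}\,\zeta>0$. It is not identically zero, so Hurwitz's theorem gives $f(0)\neq0$. ∎

### C. Sufficiency of the Input Selection Constraint

We round the assignment, design a scalar loop for each input, and then combine the loops.

*Lemma 5:* If $F(S)<1$, there are integers $k_{\lambda i}\ge0$ satisfying (3), with $\sum_ik_{\lambda i}=n_\lambda$ and $\sum_\lambda\sigma_\lambda k_{\lambda i}\le(\beta+2\alpha)/d_i$.

*Proof:* Take an assignment $m$ with total greater than $N-1$. For each $i$, order the modes for which $i$ is eligible by decreasing size, $\sigma_1\ge\sigma_2\ge\cdots$, and impose
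$$\sum_{l\le t}k_{li}\le\Big\lceil\sum_{l\le t}m_{li}\Big\rceil\quad\text{for all }t.$$
These nested constraints define an integer polymatroid, and (3) defines another. Both contain $m$. By Lemma 1(iii), they share an integer point $k$ of total greater than $N-1$, hence equal to $N$. Summation by parts gives $\sum_l\sigma_lk_{li}\le\sum_l\sigma_lm_{li}+\sigma_1$. Eligibility gives $\sigma_1\le2\alpha/d_i$. ∎

The next two lemmas are proved in the appendix.

*Lemma 6:* Let $a(s)$ be a real polynomial with all roots in $\mathrm{Re}\,s\ge0$. Suppose their real parts sum to $h$ and their imaginary parts have modulus at most $\rho$. If $\bar\tau(8h+2\pi\rho)<\pi^2$, there is a strictly proper scalar $T\in RH_\infty$ such that $1-T$ vanishes at the roots of $a$, with multiplicity, and
$$1+(e^{-\tau s}-1)T(s)\ne0\qquad(\mathrm{Re}\,s\ge0,\ 0\le\tau\le\bar\tau).\tag{8}$$

*Lemma 7:* Suppose Assumption 1 holds and $(A,B_S)$ is stabilizable. There is an integer $\nu\geq1$ with the following property. If $T\in RH_\infty$ is $O(s^{-\nu})$ at infinity and $(sI-A)^{-1}B_S(I-T)\in RH_\infty$, then some controller has $\chi(s,\mathbf 1)$ Hurwitz and
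$$\chi(s,z)=\chi(s,\mathbf 1)\det(I+(Z-I)T(s)).\tag{9}$$

A diagonal $T$ will usually violate the hypothesis of Lemma 7. However, (9) is unchanged when $T$ is conjugated by a diagonal matrix $D(s)$, and the Taylor coefficients of $D$ can be chosen separately at each eigenvalue. We show that this freedom is enough, even with Jordan blocks.

Fix $\lambda$ with $r_\lambda(S)=n_\lambda$. Let $\mathcal O=\mathbb C[\zeta]/(\zeta^{n_\lambda})$ be the ring of jets (truncated Taylor series) in $\zeta=s-\lambda$. Define
$$\Gamma:\mathcal O^S\to\mathrm{range}\,\Pi_\lambda,\qquad\Gamma(\zeta^le_i)=(A-\lambda I)^l\Pi_\lambda b_i.$$
Its kernel $\mathcal N_\lambda$ is an $\mathcal O$-submodule of codimension $n_\lambda$. Let $f$ be a vector function analytic at $\lambda$. The coefficient of $\zeta^{-1-l}$ in $(sI-A)^{-1}B_Sf(s)$ is $(A-\lambda I)^l\Gamma f$. Hence this product is analytic at $\lambda$ exactly when the jet of $f$ lies in $\mathcal N_\lambda$.

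Let $\mathcal D$ be the commutative group of diagonal matrices over $\mathcal O$ with real coefficients and positive constant terms.

*Lemma 8:* If $k\in P(r_\lambda)$ is an integer vector with $k(S)=n_\lambda$, then $\bigoplus_i\zeta^{k_i}\mathcal Oe_i$ is a limit of subspaces $D^{-1}\mathcal N_\lambda$ with $D\in\mathcal D$.

*Proof:* Let $\mathcal X$ be the closure of this orbit in the Grassmannian. It is invariant under $\mathcal D$. Each $\mathcal M\in\mathcal X$ is the kernel of a matrix $\Gamma'$ with $n_\lambda$ independent rows and with columns indexed by the monomials $\zeta^le_i$. Its maximal minors are projective coordinates for $\mathcal M$.

For a set $J$ of $n_\lambda$ monomials, let $\mathrm{wt}(J)\in\mathbb Z^S$ count the members belonging to each input. Let $Q(\mathcal M)$ be the convex hull of $\mathrm{wt}(J)$ over the nonzero minors.

For a greedy vector $g$ of $r_\lambda$, the vectors $\Gamma(\zeta^le_i)$ with $l<g_i$ form a basis, because each input generates a cyclic module modulo its predecessors. Thus $k\in Q(\mathcal N_\lambda)$ by Lemma 1(i).

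Let $Y_i$ multiply coordinate $i$ by $\zeta$ and annihilate the other coordinates. Given $\mathcal M=\ker\Gamma'\in\mathcal X$ with $k\in Q(\mathcal M)$, we construct a $Y_i$-invariant $\mathcal M'\in\mathcal X$ with $k\in Q(\mathcal M')$.

The minors of $\Gamma'e^{tY_i}$ are polynomials in $t$. Let $\delta_J$ be the degrees of the nonzero ones. Maximize $\sum_J\mu_J\delta_J$ over probability vectors $\mu$ with $\sum_J\mu_J\mathrm{wt}(J)=k$. This program is feasible because $k\in Q(\mathcal M)$. By duality, there are $v\in\mathbb R^S$ and $c\in\mathbb R$ with
$$\delta_J+v^T\mathrm{wt}(J)\le c\quad\text{for all such }J,$$
and with equality on the support of an optimal $\mu$.

Write $t^v=\mathrm{diag}(t^{v_i})$. As $t\to+\infty$, the minors of $\Gamma'e^{tY_i}t^v$, divided by $t^c$, converge, and the limits are nonzero on the support of $\mu$. Hence $\mathcal M(t)=t^{-v}e^{-tY_i}\mathcal M$ converges to some $\mathcal M'\in\mathcal X$ with $k\in Q(\mathcal M')$. Passing to the limit in
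$$e^{-Y_i}\mathcal M(t)=(1+1/t)^v\,\mathcal M(t+1)$$
gives $e^{-Y_i}\mathcal M'=\mathcal M'$. The nilpotent map $Y_i$ is a polynomial in $e^{-Y_i}$, so $\mathcal M'$ is $Y_i$-invariant.

By commutativity, this step preserves invariance under any other $Y_{i'}$. Performing it for every input gives $\mathcal M\in\mathcal X$ that is invariant under all $Y_i$ and has $k\in Q(\mathcal M)$. Let $a_i\le n_\lambda$ be the least order of vanishing of coordinate $i$ on $\mathcal M$. Invariance gives
$$\bigoplus_i\zeta^{a_i+1}\mathcal Oe_i\subseteq\mathcal M\subseteq\bigoplus_i\zeta^{a_i}\mathcal Oe_i.$$

Every $J$ with a nonzero minor therefore contains all $\zeta^le_i$ with $l<a_i$ and none with $l>a_i$. So $\mathrm{wt}(J)$ is a vertex of the cube $a+[0,1]^S$, and it determines $J$. The integer point $k\in Q(\mathcal M)$ is also a vertex of this cube. Hence $J_k=\{\zeta^le_i:l<k_i\}$ has a nonzero minor.

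Choose $v$ so that $k$ is the unique maximizer of $v^T(\cdot)$ on the cube. In the limit of $t^{-v}\mathcal M$, only the minor $J_k$ survives. This limit is $\bigoplus_i\zeta^{k_i}\mathcal Oe_i$. ∎

*Lemma 9:* Suppose Assumption 1 holds and $k$ is as in Lemma 5. Let $T^0=\mathrm{diag}(T_i)\in RH_\infty$ be strictly proper, with $1-T_i$ vanishing to order at least $k_{\lambda i}$ at each $\lambda\in\Lambda$. For every $\eta>0$, some controller has $\chi(s,\mathbf 1)$ Hurwitz and satisfies (9) with a matrix $T\in RH_\infty$ such that $\|T-T^0\|_\infty<\eta$.

*Proof:* Since $r_\lambda(S)=n_\lambda$ for all $\lambda\in\Lambda$, the pair $(A,B_S)$ is stabilizable. Take $\nu$ from Lemma 7. By Hermite interpolation, any jets at the points of $\Lambda$, real at real points, are attained by a function $q(s)/(s+1)^{n+\nu}$, where $q$ is a real polynomial of degree less than $n$ that depends linearly on the data. Small jets thus have interpolants of small $H_\infty$ norm.

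Let $T^1=T^0\,(M/(s+M))^\nu$. As $M\to\infty$, $T^1\to T^0$ in $H_\infty$ and in each jet. The jets of the columns of $I-T^0$ lie in $\bigoplus_i\zeta^{k_{\lambda i}}\mathcal Oe_i$. By Lemma 8, choose $D_\lambda\in\mathcal D$ with $D_\lambda^{-1}\mathcal N_\lambda$ arbitrarily close to that subspace.

Project the jets of the columns of $I-T^1$ orthogonally onto $D_\lambda^{-1}\mathcal N_\lambda$. The corrections are arbitrarily small, and they are real when $\lambda$ is real. Interpolating them gives $T\in RH_\infty$ with $T=O(s^{-\nu})$ and $\|T-T^0\|_\infty<\eta$, such that the columns of $I-T$ have jets in $D_\lambda^{-1}\mathcal N_\lambda$.

Next, interpolate the jets $D_\lambda^{1/l}-I$ by a diagonal $R\in RH_\infty$. For a large integer $l$, we have $\|R\|_\infty<1$. Then $D=(I+R)^l$ has the jets $D_\lambda$, and both $D$ and $D^{-1}$ are in $RH_\infty$. The columns of $I-DTD^{-1}$ have jets in $\mathcal N_\lambda$, so Lemma 7 applies to $DTD^{-1}$. Since $D$ commutes with $Z$, (9) holds with $T$ as well. ∎

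*Proof of Theorem 1(b):* Take $k$ from Lemma 5. The modes assigned to input $i$, together with their conjugates, have $h\le(\beta+2\alpha)/d_i$ and $\rho\le\alpha/d_i$. Lemma 6 supplies $T_i$ for $\bar\tau=\gamma d_i$. By compactness and strict properness, $\prod_i(1+(e^{-\tau_is}-1)T_i(s))$ is bounded away from zero for $\mathrm{Re}\,s\ge0$ and $\tau_i\in[0,\gamma d_i]$. Lemma 9 with small $\eta$ gives the controller. ∎

The constant improves for slow modes. Letting $\alpha\to\infty$ in (5) shows that every robust set satisfies
$$\sum_{\lambda\in\Lambda}\sigma_\lambda\,[n_\lambda-r_\lambda(S\setminus V)]\le\frac{\pi^2}{3}\sum_{i\in V}\frac1{d_i}\qquad(V\subseteq S).\tag{10}$$
If all $d_i|\lambda|\le\epsilon$, part (a) therefore also holds with $\alpha=\epsilon$ and $\beta=\pi^2/3$. The factor 26 then becomes $8/3+2.3\epsilon$.

### D. Submodularity of the Input Selection Constraint

*Proof of Theorem 1(c):* Monotonicity is immediate. Dualizing (4) and using Lemma 1(i) gives
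$$N-F(S)=\min_{\mu\in\mathbb R_+^S}\ \sum_{i\in S}\frac{\beta\mu_i}{d_i}+\sum_\lambda\int_0^1r_\lambda(\{i\in S\cap E_\lambda:1-\sigma_\lambda\mu_i>t\})\,dt.$$
Let $\mu$ and $\mu'$ be optimal for $S$ and $S'$. For $S\cap S'$, use the multipliers $\max(\mu_i,\mu_i')$. For $S\cup S'$, use $\min(\mu_i,\mu_i')$ where both are defined, and the existing multiplier elsewhere.

The sum of the linear terms is unchanged. For each $\lambda$ and $t$, the two sets inside $r_\lambda$ are replaced by their intersection and their union. Submodularity of $r_\lambda$ now shows that $N-F$ is submodular. ∎

### E. Minimal Input Selection Algorithm

We now fix $\alpha=8$ and $\beta=9$.

**Algorithm 1** Input selection under uncertain delays.

1. If $F(\Omega)>0$, report that no robust set exists and stop.
2. Set $S\leftarrow\emptyset$.
3. While $F(S)\ge1$, add an input $i\notin S$ that minimizes $F(S\cup\{i\})$.
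4. Return $S$.

Stopping at $F(S)<1$, which Lemma 5 permits, keeps the numerical values of the plant out of the bound.

*Theorem 2:* Under Assumption 1, Algorithm 1 either correctly reports that no robust set exists, or returns a $\frac1{26}$-robust set $S$ such that
$$|S|\le1+|S^*|\ln N$$
for every robust set $S^*$. For rational data, it can be implemented in polynomial time with the same guarantees.

*Proof:* Correctness of the report and $\frac1{26}$-robustness follow from Theorem 1. If $S^*$ is robust, then $F(S\cup S^*)=0$ for every $S$. Supermodularity gives
$$\sum_{i\in S^*}\big(F(S)-F(S\cup\{i\})\big)\ge F(S).$$
After $t\ge1$ iterations, $F\le N(1-1/|S^*|)^t<Ne^{-t/|S^*|}$. The algorithm has therefore stopped once $t\ge\max(1,|S^*|\ln N)$.

For the implementation, $r_\lambda(U)$ is the multiplicity of $\lambda$ as a root of the rational characteristic polynomial of $A|_{\mathcal R(U)}$. These multiplicities, the set $\Lambda$ and the sets $E_\lambda$ are computable in polynomial time by standard root isolation for algebraic numbers. Round each $\sigma_\lambda$ down to a nonnegative rational, with error at most $1/(2N\max_id_i)$. Then $F$ is evaluated by the ellipsoid method, with (3) separated by submodular minimization [21].

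This rounding preserves parts (a) and (c) of Theorem 1. It increases the load bound in Lemma 5 from $25/d_i$ to $25.5/d_i$. Since $8(25.5)+16\pi<26\pi^2$, the proof of part (b) still gives $\gamma=1/26$. ∎

*Proposition 1:* Let $\epsilon>0$. Unless P = NP, no polynomial-time algorithm always finds a set of at most $(1-\epsilon)\,\mathrm{OPT}\ln N$ inputs that makes the plant stabilizable, for all large $N$. This holds even with $C=I$ and under Assumption 1.

*Proof:* Take a set cover instance with $N$ elements and $p$ sets. Let $A=\mathrm{diag}(l/N^2)_{l=1}^N\oplus(-I_p)$, and let $b_i$ be the indicator vector of set $i$ stacked on $e_i$. A selection that is not a cover is not stabilizable.

The mode sizes sum to at most 1, so every cover has $F=0$ for the bounds $d_i=1$. For the bounds $d_i=1/26$, the robust sets are therefore exactly the covers. Set cover is NP-hard to approximate within $(1-\epsilon)\ln N$ [22]. ∎

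## V. ANALYSIS FOR DIFFERENT UNCERTAINTIES AND PLANTS

### A. Multiplicative Uncertainty in the Inputs

The same selection also allows for gain errors and unmodeled actuator dynamics.

*Proposition 2:* Suppose Assumption 1 holds and $F(S)<1$, and fix $M>0$. Then one controller stabilizes the plant whenever the delay in each input is replaced by $1+\Delta_i$, where $\Delta_i\in RH_\infty$ and $|\Delta_i(j\omega)|\le\min\{M,\ \frac14+\frac{d_i|\omega|}{140}\}$.

*Proof:* Let $q_l$ be the modes assigned to input $i$ by Lemma 5, including conjugates, shifted to the right by a small $\epsilon>0$. Put
$$T_i(s)=1-\prod_l\frac{s+\epsilon-q_l}{s+\epsilon+\bar q_l}.$$
With $\rho=8/d_i$, we have $|T_i(j\omega)|\le2$ and $(|\omega|-\rho)|T_i(j\omega)|\le2\sum_l\mathrm{Re}\,q_l$. Thus $|\omega T_i(j\omega)|\le68/d_i$, and $\|\Delta_iT_i\|_\infty\le\frac12+\frac{68}{140}<1$. Apply Lemma 9 with small $\eta$, and then the small gain theorem. ∎

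### B. Nonminimum-Phase Plants

Assumption 1 cannot simply be dropped from Theorem 2.

*Theorem 3:* Fix $k\ge1$. For rational plants $(A,B,C)$ with equal bounds $d_i$, it is NP-hard to distinguish the case in which a robust set exists from the case in which no set is $2^{-n^k}$-robust.

*Proof:* We reduce from monotone satisfiability, which is NP-complete [23]. Given nonempty sets $P_1,\dots,P_a,Q_1,\dots,Q_b\subseteq\Omega$, it asks for a set $S$ that meets every $P_l$ and contains no $Q_l$.

Choose distinct rationals $\lambda_1,\dots,\lambda_a,\mu_1,\dots,\mu_b\in[1,1+\epsilon]$, with $\epsilon<1/2$. Define $(A,B)$ by
$$\dot x_l=\lambda_lx_l+\sum_{i\in P_l}u_i\ \ (l\le a),\qquad\dot x_{i,r}=-rx_{i,r}+u_i\ \ (i\in\Omega,\ 1\le r\le b+1).$$
Let $v_l=(\mu_lI-A)^{-1}B\mathbf 1_{Q_l}$, and choose $C$ with kernel $\mathrm{span}\{v_l\}$.

The $v_l$ and the columns of $B$ are independent. Indeed, $Bu+\sum c_lv_l=0$ gives $u_i+\sum_{l:i\in Q_l}c_l/(\mu_l+r)=0$ at $b+1$ values of $r$. This rational function of $r$ must vanish identically, so all the coefficients are zero.

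*Suppose $S$ is a solution.* Let $(sI-A)x=Bu$ and $x=\sum c_lv_l$, with $u$ supported on $S$. Since $(sI-A)v_l=(s-\mu_l)v_l+B\mathbf 1_{Q_l}$, independence gives $c_l(s-\mu_l)=0$ and $u=\sum c_l\mathbf 1_{Q_l}$. At most one $c_l$ is nonzero, and that would force $Q_l\subseteq S$. Hence $(A,B_S,C)$ satisfies Assumption 1.

Since $S$ meets each $P_l$, we have $F(S)=0$ for the bounds $1/a$. By Theorem 1(b), $S$ is robust for $d_i=1/(26a)$. We use these bounds in the reduction.

*Suppose there is no solution.* Let a controller tolerate all delays in $[0,t]$, where $0<t\le1$. We may take $S=\Omega$, by sending zero to unused inputs. Write $\chi(s,z)=\sum_Jf_J(s)\prod_{i\in J}z_i$. Every $f_J$ has a zero in $[1,1+\epsilon]$, for one of two reasons.

If $J\cap P_l=\emptyset$, then $f_J(\lambda_l)=0$ by (2). Otherwise $J\supseteq Q_l$ for some $l$. With $G(s)=C(sI-A)^{-1}B$,
$$\chi(s,z)=\det(sI-A)\det\begin{bmatrix}I-D_KGZ&-C_K\\-B_KGZ&sI-A_K\end{bmatrix}.$$
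The variable $z_i$ occurs only in column $i$. Since $G(\mu_l)\mathbf 1_{Q_l}=0$, the columns multiplying $z_i$, $i\in J$, are dependent at $\mu_l$. Hence $f_J(\mu_l)=0$.

Now let the $\tau_i$ be independent and uniform on $[0,t]$. On the disc $|s-1|<1/2$, the function $\mathbb E\ln|\chi(s,e^{-\tau s})|$ is harmonic, so it is the real part of an analytic function $\Psi$. For $s$ in this disc and $\tau_1,\tau_1'\in[0,1]$, compactness gives $|e^{-\tau_1s}-e^{-\tau_1's}|\ge c_0|\tau_1-\tau_1'|$ with an absolute $c_0>0$.

Given $\zeta\in\mathbb C$, let $\tau_1'\in[0,t]$ minimize $|e^{-\tau_1's}-\zeta|$. Then $|e^{-\tau_1s}-\zeta|\ge c_0|\tau_1-\tau_1'|/2$. If $|\zeta|\ge2$, this distance is also at least $|\zeta|/2$. Integrating shows that, for an absolute constant $c$ and all $g_0,g_1\in\mathbb C$,
$$\ln\max(|g_0|,|g_1|)\le\mathbb E\ln|g_0+g_1e^{-\tau_1s}|+\ln(c/t).$$

Applying this to each variable gives $|f_Je^{-\Psi}|\le(c/t)^p$ on the disc. By the Schwarz lemma, $|f_J(1)e^{-\Psi(1)}|\le2\epsilon(c/t)^p$. But $|e^{\Psi(1)}|\le\sum_J|f_J(1)|$, so $t\le2c(2\epsilon)^{1/p}$.

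The dimension $n$ does not depend on $\epsilon$. A choice of $\epsilon$ with polynomially many bits therefore forces $t<2^{-n^k}/(26a)$. ∎

### C. Uncertain Time Delays in the Outputs

Transposing the plant and the controller preserves $\chi$ and turns input delays into output delays. Theorems 1 and 2 therefore apply to *output* selection under independent output delays, whenever $(A^T,C^T,B^T)$ satisfies Assumption 1. Output selection was proposed as future work in [1].

Theorem 3 also transposes. Since the full input set is always the most robust, it shows that *input* selection under independent output delays in $[0,d_i]$ admits no guarantee like Theorem 2 for general plants, unless P = NP.

## VI. EXAMPLE

Let $A$ be diagonal with $N$ distinct entries in $[1,2]$, let $C=I$, and let $B=[\mathbf 1\ e_2\ \cdots\ e_N]$. Input 1 is a hub that acts on every node, and the other inputs are local. All delay bounds equal $d\le4$.

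The hub alone makes the system controllable. Any criterion that only asks for modes to lie in the controllability subspace is therefore met by one input.

Now let $S$ contain the hub and $k$ local inputs. By (10) with $V=\{1\}$, robustness requires $N-k\le\pi^2/(3d)$. Conversely, if $N-k\le9/(2d)$, each local input can take its own mode and the hub can take the rest. Then $F(S)=0$, and delays up to $d/26$ are tolerated. For fixed $d$, all but a bounded number of the local inputs are needed.

## VII. CONCLUSIONS

For left-invertible minimum-phase plants with independent constant input delays, robust LTI stabilizability is equivalent, up to a universal factor in the delay bounds, to a capacitated assignment of unstable modes to inputs. With that loss in delay, greedy selection competes with the true optimum at the best possible logarithmic ratio. With right half-plane zeros, even feasibility is inapproximable.

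The polynomial-time guarantee concerns the selection of inputs. The controllers come from a limiting argument, and we do not bound their gain or order. We have not optimized the constant 26, and we do not settle whether some constant loss is unavoidable under Assumption 1. Dependent input columns and simultaneous input and output delays are left for future work.

## REFERENCES

[1] Z. Liu, Y. Long, A. Clark, P. Lee, L. Bushnell, D. Kirschen, and R. Poovendran, "Minimal input selection for robust control," arXiv:1712.01232, 2017.

[2] A. Olshevsky, "Minimal controllability problems," *IEEE Trans. Control Netw. Syst.*, 2014.

[3] T. Summers, F. Cortesi, and J. Lygeros, "On submodularity and controllability in complex dynamical networks," *IEEE Trans. Control Netw. Syst.*, 2016.

[4] V. Tzoumas, M. A. Rahimian, G. Pappas, and A. Jadbabaie, "Minimal actuator placement with bounds on control effort," *IEEE Trans. Control Netw. Syst.*, 2016.

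[5] A. Jadbabaie, A. Olshevsky, G. Pappas, and V. Tzoumas, "Minimal reachability is hard to approximate," *IEEE Trans. Autom. Control*, 2019.

[6] S. Pequito, G. Ramos, S. Kar, A. P. Aguiar, and J. Ramos, "The robust minimal controllability problem," *Automatica*, 2017.

[7] L. Ballotta and G. Joseph, "Minimal actuator selection for linear time invariant systems," arXiv:2601.08338, 2026.

[8] R. Middleton and D. Miller, "On the achievable delay margin using LTI control for unstable plants," *IEEE Trans. Autom. Control*, 2007.

[9] T. Qi, J. Zhu, and J. Chen, "Fundamental limits on uncertain delays: When is a delay system stabilizable by LTI controllers?" *IEEE Trans. Autom. Control*, 2017.

[10] A. Ringh, J. Karlsson, and A. Lindquist, "An analytic interpolation approach to stability margins with emphasis on time delay," arXiv:1912.08734, 2019.

[11] D. Miller and D. Davison, "Stabilization in the presence of an uncertain arbitrarily large delay," *IEEE Trans. Autom. Control*, 2005.

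[12] J. Freudenberg and D. Looze, "Right half plane poles and zeros and design tradeoffs in feedback systems," *IEEE Trans. Autom. Control*, 1985.

[13] L. Qiu, G. Gu, and W. Chen, "Stabilization of networked multi-input systems with channel resource allocation," *IEEE Trans. Autom. Control*, 2013.

[14] W. Chen, S. Wang, and L. Qiu, "When MIMO control meets MIMO communication: A majorization condition for networked stabilizability," arXiv:1408.3500, 2014.

[15] J. Doyle, "Analysis of feedback systems with structured uncertainties," *IEE Proc. D*, 1982.

[16] I. Gelfand, M. Goresky, R. MacPherson, and V. Serganova, "Combinatorial geometries, convex polyhedra, and Schubert cells," *Adv. Math.*, 1987.

[17] D. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Math. Program.*, 1993.

[18] L. Wolsey, "An analysis of the greedy algorithm for the submodular set covering problem," *Combinatorica*, 1982.

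[19] S. Khuller, J. Li, and B. Saha, "Energy efficient scheduling via partial shutdown," in *Proc. SODA*, 2010.

[20] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970. See also A. Schrijver, *Combinatorial Optimization*, Springer, 2003, Chs. 44 and 46.

[21] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[22] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. STOC*, 2014.

[23] M. Garey and D. Johnson, *Computers and Intractability*. Freeman, 1979.

[24] M. Vidyasagar, *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.

## APPENDIX

*Proof of Lemma 6:* If $a$ is constant, take $T=0$. Otherwise choose $\omega_0$ and $\kappa$ with
$$\rho+4h/\pi<\omega_0<\kappa,\qquad\kappa\bar\tau<\pi/2.$$
Let $q_l$ be the roots of $a$ shifted to the right by a small $\epsilon>0$. Put $h_\epsilon=\sum_l\mathrm{Re}\,q_l$ and $\Phi(s)=\prod_l(s-q_l)/(s+\bar q_l)$. The function $(1+\Phi)/(1-\Phi)$ is odd and positive real, so Foster's partial fraction expansion gives
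$$\psi(s):=\frac{1+\Phi(s)}{s(1-\Phi(s))}=\frac1{h_\epsilon}+\sum_{k\ge1}\frac{c_k}{s^2+\omega_k^2},$$
a finite sum with $c_k>0$ and $\omega_k\ge0$.

For $\omega\ge\omega_0$ and small $\epsilon$, we have $\Phi(j\omega)=e^{2j\vartheta(\omega)}$, where
$$0<\vartheta(\omega)=\sum_l\arctan\frac{\mathrm{Re}\,q_l}{\omega-\mathrm{Im}\,q_l}\le\frac{h_\epsilon}{\omega_0-\rho}<\frac\pi4.$$
Hence $\omega_k<\omega_0$ for all $k\ge1$, and $\psi(j\omega_0)=\cot\vartheta(\omega_0)/\omega_0>1/\omega_0$. Define
$$W(s)=\kappa\Big(\psi(s+\epsilon)-\frac1{s+\epsilon}\Big)=\frac{2\kappa\,\Phi(s+\epsilon)}{(s+\epsilon)(1-\Phi(s+\epsilon))}.$$
Then $W\in RH_\infty$, and $W$ vanishes at the roots of $a$ with multiplicity.

For $T=1-W/2$, the expression in (8) vanishes at $s=j\omega$ only if $e^{-j\omega\tau}\neq1$ and
$$W(j\omega)=1+j\cot(\omega\tau/2).\tag{11}$$
By symmetry, it suffices to exclude (11) for $\omega,\tau>0$.

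Suppose $\omega\le\kappa$. The expansion gives $\mathrm{Im}\,\psi(\epsilon+j\omega)\le0$. Since $\tan(\pi t/4)\le t$ on $[0,1]$,
$$\mathrm{Im}\,W(j\omega)\le\kappa/\omega\le\cot(\pi\omega/(4\kappa))<\cot(\omega\tau/2).$$

Suppose $\omega\ge\kappa$, and take $\epsilon^2\le\kappa^2-\omega_0^2$. Then $\mathrm{Re}((\epsilon+j\omega)^2+\omega_k^2)\le\omega_k^2-\omega_0^2<0$, so $\mathrm{Re}\,\psi(\epsilon+j\omega)\ge\psi(j\omega_0)$. Thus $\mathrm{Re}\,W(j\omega)\ge\kappa/\omega_0-\epsilon/\kappa>1$ for small $\epsilon$. This excludes (11), and it also shows that $v=W(\infty)>1$.

To make $T$ strictly proper, replace $W$ by $Wf_M$, where $f_M(s)=(M+2s/v)/(M+s)$. On the imaginary axis, $|f_M|\le2$ and $\mathrm{Re}(vf_M)\ge\min(v,2)>1$. So $\mathrm{Re}(Wf_M)>1$ above a frequency that does not depend on $M$. Below that frequency, $f_M\to1$ uniformly as $M\to\infty$. By compactness, (8) holds on the whole axis for large $M$.

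Finally, the expression in (8) equals 1 at $\tau=0$, and it tends to 1 at infinity uniformly in $\tau$. The argument principle extends (8) to the right half-plane. ∎

*Proof of Lemma 7:* Assumption 1 implies detectability. Choose $K$ and $L$ with $A-B_SK$ and $A-LC$ Hurwitz. Put
$$E=(sI-A+LC)^{-1}B_S,\qquad G=CE,\qquad X=(sI-A)^{-1}B_S(I-T).$$
By Assumption 1, $G(s)$ has full column rank for $\mathrm{Re}\,s\ge0$.

The scalar ring $RH_\infty$ is a Euclidean domain [24]. Hence $UG=\begin{bmatrix}G_1\\0\end{bmatrix}$ for some $U$ with $U,U^{-1}\in RH_\infty$ and some square $G_1$. The left inverse $G^+=[G_1^{-1}\ \ 0]U$ has no finite poles in $\mathrm{Re}\,s\ge0$, and $GG^+=U^{-1}\mathrm{diag}(I,0)U$ is proper. Choose $\nu\geq1$ with $G^+=O(s^\nu)$, and set
$$Q=(K(X-E)-T)\,G^+.$$
This matrix has no finite poles in $\mathrm{Re}\,s\ge0$. It is proper because $X-E=(sI-A)^{-1}(LG-B_ST)$, and both $GG^+$ and $TG^+$ are proper.

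Use the controller
$$\dot{\hat x}=A\hat x+B_Su+L(y-C\hat x),\qquad u=-K\hat x+Q\,(y-C\hat x).$$
The delay-free closed-loop eigenvalues are those of $A-B_SK$, of $A-LC$, and of a minimal realization of $Q$. Thus $\chi(s,\mathbf 1)$ is Hurwitz.

If the plant receives $u+w$, then $x-\hat x=Ew$ and $y-C\hat x=Gw$. Direct substitution shows that $x=Xw$ and $u=-Tw$ solve the closed-loop equations. So the transfer matrix from $w$ to $u$ is $-T$. Setting $w=(Z-I)u$ and applying the matrix determinant lemma gives (9). ∎
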